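# A Short Proof for Partially Observable Reinforcement Learning with Privileged Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Access to the hidden states during training can make partially observable reinforcement learning (RL) much easier. Cai, Liu, Oikonomou and Zhang proved that, with such *privileged information*, belief-weighted asymmetric actor-critic learns a near-optimal policy in any $\gamma$-observable POMDP with polynomially many samples and in quasi-polynomial time. We give a short, self-contained proof of this theorem. We estimate every transition and emission probability *from below*, and compute both the critic and the belief in the resulting model. The critic is then automatically optimistic. The belief is accurate because each observation contracts the area spanned by the square roots of two unnormalized beliefs, and this bound survives when probabilities are lowered. The only results we use without proof are Hoeffding's inequality and the regret bound for exponential weights. The argument also shortens the memory from order $\gamma^{-4}\log(SH/\epsilon)$ to order $\gamma^{-2}\log(SH/\epsilon)$, and removes $\gamma$ from the sample complexity.

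## 1 Introduction

An agent that must act on partial observations is often trained in a simulator, where the underlying state is visible. *Asymmetric actor-critic* [2] exploits this by showing the state to the critic but not to the actor. Cai, Liu, Oikonomou and Zhang [1] analyzed a belief-weighted version of this method for $\gamma$-observable partially observable Markov decision processes (POMDPs) with $S$ states, $A$ actions, $O$ observations and horizon $H$.

Their main theorem, the last one in [1, Section 5], is as follows. For any memory length $L\ge\widetilde\Omega(\gamma^{-4}\log(SH/\epsilon))$, the method learns an $\epsilon$-optimal policy with memory $L$, with probability at least $1-\delta$. It uses $\mathrm{poly}(S,A,O,H,1/\epsilon,1/\gamma,\log(1/\delta))$ episodes and time $\mathrm{poly}(S,H,1/\epsilon,\log(1/\delta),O^L,A^L)$.

There are two difficulties. The first is *filter stability*: the last $L$ steps must nearly determine the posterior of the state. For this, [1] cites a theorem of Golowich, Moitra and Rohatgi [3]. The second is that an estimated model need not be observable, so that theorem does not apply to it. To repair this, [1] removes rarely visited states, redirects their probability, and compares beliefs across three auxiliary POMDPs.

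**Contributions.** We handle both difficulties with one elementary inequality about areas (Lemma 4.2), which holds for every model lying entrywise below an observable one. Such a *lower model* is easy to learn, and it also supplies the optimistic critic. This proves the theorem above with a shorter memory and with a sample complexity independent of $\gamma$ (Theorem 4.4).

The actor-critic method [1, Algorithm 2] takes a belief subroutine and a critic subroutine as inputs. We keep its policy update and supply simpler subroutines. Table 1 compares the two proofs.

| | Cai et al. [1] | This paper |
|---|---|---|
| Exploration | Cited MDP learning algorithm | Dynamic programming and Hoeffding's inequality |
| Rarely visited states | Truncation, three auxiliary POMDPs | No separate case |
| Filter stability | Cited | Proved from Lemma 4.2 |
| Near-optimality of finite memory | Cited | No separate step |
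| Critic | Bonuses, new samples in each iteration | Evaluation in the lower model |
| Order of the memory | $\gamma^{-4}\log(SH/\epsilon)$ | $\gamma^{-2}\log(SH/\epsilon)$ |
| Episodes | Polynomial, depending on $1/\gamma$ | Polynomial, independent of $\gamma$ |

*Table 1: Ingredients and guarantees of the two proofs.*

### 1.1 Related Work

**Observable POMDPs and filter stability.** Golowich et al. [3] showed that the Bayes filter forgets its initialization, up to error $\epsilon$, in $\widetilde O(\gamma^{-4}\log(1/\epsilon))$ steps. They also proved the incomparable bound $\widetilde O(\gamma^{-2}\log^2(1/\epsilon))$, and showed that the factor $\gamma^{-2}$ is necessary. Applied to the true model, our Theorem 4.3 gives $\gamma^{-2}$ with a single logarithm.

Dobson, Jog and Shiu [4] recently obtained a planner with an exponent of order $\gamma^{-2}\log(H/\epsilon)$, without using filter stability. It requires a known model, and its policy keeps a summary of the whole history instead of a finite window. They also use a killed process, for a different purpose.

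Comparing two filters through an exterior product goes back at least to Atar and Zeitouni [5]. Summing areas over measurement records is a technique from the theory of quantum trajectories [6]; see also [7]. Our potential follows these ideas. We are not aware of an earlier proof of its one-step contraction under $\gamma$-observability.

**RL with privileged information.** Lee et al. [8] obtain polynomial sample complexity when states are revealed in hindsight, given a POMDP planning oracle. Finite-time bounds for actor-critic in POMDPs, which contain an error term for inexact beliefs, appear in [9, 10]. The belief-weighted update, and the division of the analysis into policy optimization and belief learning, come from [1]. Our analysis of the actor is the standard reduction to exponential weights [11, 12], which [1] also uses.

**Exploration.** Granting maximal reward where the model is unknown is the idea of R-max [13]. Using one exploration policy for each step and state follows [14]. Building an estimated model layer by layer to guide exploration appears, for example, in [15].

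## 2 Preliminaries

### 2.1 Partially Observable RL with Privileged Information

**Model.** A POMDP $\mathcal P$ has horizon $H$ and finite sets $\mathcal S,\mathcal A,\mathcal O$ of sizes $S,A,O$. We assume $A\ge2$, since otherwise there is nothing to learn. An episode starts from $s_1\sim\mu_1$. At step $h$ the agent sees $o_h\sim\mathbb O_h(\cdot\mid s_h)$, plays $a_h$, and earns $r_h(s_h,a_h)\in[0,1]$. If $h<H$, the next state is $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$. The *history* is $\tau_h=(o_{1:h},a_{1:h-1})$, and the *belief* $\boldsymbol b_h(\tau_h)$ is the posterior of $s_h$ given $\tau_h$.

**Policies and values.** Policies in $\Pi$ choose $a_h$, possibly at random, as a function of $\tau_h$. Policies in $\Pi^L\subseteq\Pi$ use only the *memory*
$$
z_h=\begin{cases}\tau_h,&h\le L,\\ (a_{h-L:h-1},\,o_{h-L+1:h}),&h>L.\end{cases}
$$
Note that $(z_h,a_h,o_{h+1})$ determines $z_{h+1}$. The value of a policy is $v^{\mathcal P}(\pi)=\mathbb E^{\mathcal P}_\pi\sum_h r_h(s_h,a_h)$.

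**Learning with privileged information.** As in [1], the rewards are known and $\mu_1,\mathbb T,\mathbb O$ are unknown. During training the learner sees the states and may act on them. Its output must lie in $\Pi$. Running time counts arithmetic operations and evaluations of elementary functions.

### 2.2 Technical Assumption and Tools

**Assumption 2.1** ($\gamma$-observability [3, 16]). Let $\gamma\in(0,1]$, and view $\mathbb O_h$ as the matrix with rows $\mathbb O_h(\cdot\mid s)$. For all $h$ and all distributions $b,b'$ on $\mathcal S$,
$$\|\mathbb O_h^\top b-\mathbb O_h^\top b'\|_1\ge\gamma\|b-b'\|_1 .$$

For a nonnegative vector $u$, we write $|u|$ for the sum of its entries. Squares, square roots and products of vectors are taken entrywise. We use two textbook facts.

- **Hoeffding's inequality.** The frequency of an event in $N$ independent trials differs from its probability by more than $\xi$ with probability at most $2e^{-2N\xi^2}$.
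- **Exponential weights** [17, Theorem 2.2]. Let $g^1,\dots,g^T\in[0,H]^{\mathcal A}$ be arbitrary. Let $p^1$ be uniform and $p^{t+1}(a)\propto p^t(a)e^{\eta g^t(a)}$, where $\eta=H^{-1}\sqrt{8\ln A/T}$. Then for every action $a$,
$$\frac1T\sum_{t=1}^T\big(g^t(a)-\langle p^t,g^t\rangle\big)\le H\sqrt{\frac{\ln A}{2T}}.\tag{1}$$

## 3 Revisiting Model Estimation with Privileged Information

Empirical frequencies can destroy observability. For example, two states that are each visited once, and that happen to emit the same observation, receive identical emission estimates. We therefore do not ask the estimated model to be observable. We ask only that it never overestimate a probability.

Call the distributions $\mu_1$, $\mathbb O_h(\cdot\mid s)$ and $\mathbb T_h(\cdot\mid s,a)$ the *rows* of $\mathcal P$.

**Definition 3.1** (Lower model). A *lower model* $\underline{\mathcal P}$ replaces each row $K$ by a vector $\underline K$ with $0\le\underline K\le K$ entrywise. When an episode of $\underline{\mathcal P}$ uses this row, it has outcome $y$ with probability $\underline K(y)$, and it is *killed* with probability $1-|\underline K|$. We call $\underline{\mathcal P}$ a *$\kappa$-lower model* if, under every $\pi\in\Pi$, the episode is killed with probability at most $\kappa$.

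Under any policy, a partial trajectory that has not been killed is at most as likely in $\underline{\mathcal P}$ as in $\mathcal P$, because each factor of its probability has been lowered. We refer to this as *domination*.

**Proposition 3.2** (Learning a lower model). *Let $\mathcal P$ be any POMDP and let $\kappa,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns a $\kappa$-lower model. It uses at most*
$$C\,H^3S^3A(S+O)^2\kappa^{-2}\ln(2HSAO/\delta)$$
*episodes, for an absolute constant $C$, and its running time is polynomial in this bound.*

The algorithms are listed in Appendix A, and the proposition is proved in Appendix B.

## 4 Provable Asymmetric Actor-Critic with a Lower Model

Fix a lower model. For $h<H$, let $M_h(a,o)$ be the $S\times S$ matrix with entries
$$M_h(a,o)(s',s)=\underline{\mathbb O}_{h+1}(o\mid s')\,\underline{\mathbb T}_h(s'\mid s,a).$$
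All proofs for this section are in Appendix C.

### 4.1 Belief-Weighted Optimistic Actor-Critic

The critic evaluates a policy $\pi\in\Pi^L$ in $\underline{\mathcal P}$, with the convention that a killed episode earns reward $1$ at every remaining step. Explicitly, let $\widetilde Q^\pi_H(z,s,a)=r_H(s,a)$ and $\widetilde V^\pi_h(z,s)=\sum_a\pi_h(a\mid z)\widetilde Q^\pi_h(z,s,a)$. The earlier $Q$-functions and the total value are
$$
\begin{aligned}
\widetilde Q^\pi_h(z,s,a)&=r_h(s,a)+H-h-\sum_{s',o}M_h(a,o)(s',s)\big[H-h-\widetilde V^\pi_{h+1}(z',s')\big],\\
\widetilde v(\pi)&=H-\sum_{s,o}\underline\mu_1(s)\,\underline{\mathbb O}_1(o\mid s)\big[H-\widetilde V^\pi_1(o,s)\big],
\end{aligned}\tag{2}
$$
where $z'$ is the memory that follows $(z,a,o)$.

The actor is that of [1]. Given approximate beliefs $\boldsymbol b^{\rm apx}_h(z)$, it starts from the uniform policy $\pi^1$ and updates every step $h$ and memory $z$ by
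$$
\pi_h^{t+1}(a\mid z)\propto\pi^t_h(a\mid z)\,e^{\eta G^t_h(z,a)},\qquad
G_h^t(z,a)=\mathbb E_{s\sim\boldsymbol b^{\rm apx}_h(z)}\,\widetilde Q_h^{\pi^t}(z,s,a).\tag{3}
$$

**Theorem 4.1** (Near-optimal policy). *Let $\underline{\mathcal P}$ be a $\kappa$-lower model of any POMDP $\mathcal P$, and let $\eta$ be as in (1). Fix $\pi^\star\in\Pi$, and put*
$$\epsilon_{\rm belief}=\max_h\mathbb E^{\mathcal P}_{\pi^\star}\|\boldsymbol b_h(\tau_h)-\boldsymbol b_h^{\rm apx}(z_h)\|_1 .$$
*Let $\widehat\pi$ maximize $\widetilde v$ among $\pi^1,\dots,\pi^T$. Then both $v^{\mathcal P}(\widehat\pi)$ and $\frac1T\sum_{t=1}^T v^{\mathcal P}(\pi^t)$ are at least*
$$v^{\mathcal P}(\pi^\star)-H^2\sqrt{\frac{\ln A}{2T}}-H^2\epsilon_{\rm belief}-H\kappa .$$

The bound on the average covers the output rule of [1], which draws an iterate uniformly at random. (Their list of iterates is shifted by one, which changes the average by at most $H/T$.) Returning $\widehat\pi$ gives the guarantee for a single policy in $\Pi^L$.

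### 4.2 Approximate Belief Learning

We run the Bayes filter of $\underline{\mathcal P}$ over the memory. That is, we set
$$
\boldsymbol b_h^{\rm apx}(z_h)\ \propto\ M_{h-1}(a_{h-1},o_h)\cdots M_m(a_m,o_{m+1})\,\nu .\tag{4}
$$
If $h>L$, then $m=h-L$ and $\nu$ is the all-ones vector $\mathbf 1$. If $h\le L$, then $m=1$ and $\nu(s)=\underline\mu_1(s)\underline{\mathbb O}_1(o_1\mid s)$. If the right side of (4) is zero, we take the uniform distribution.

For nonnegative vectors $u,u'$, let
$$\Phi(u,u')=\Big(|u|\,|u'|-\big\langle\sqrt u,\sqrt{u'}\big\rangle^2\Big)^{1/2}$$
be the area of the parallelogram spanned by $\sqrt u$ and $\sqrt{u'}$. Clearly $\Phi(u,u')\le\sqrt{|u||u'|}$, and $\Phi(cu,c'u')=\sqrt{cc'}\,\Phi(u,u')$ for $c,c'\ge0$. For distributions $p,q$, the Cauchy–Schwarz inequality gives
$$\|p-q\|_1\le\|\sqrt p-\sqrt q\|_2\,\|\sqrt p+\sqrt q\|_2=2\Phi(p,q).\tag{5}$$

**Lemma 4.2** (Area contraction). *Let $\underline{\mathcal P}$ be any lower model of a $\gamma$-observable POMDP, and let $\rho=\sqrt{1-\gamma^2/4}$. For all $h<H$, all actions $a$, and all nonnegative $u,u'\in\mathbb R^{\mathcal S}$,*
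$$\sum_{o}\Phi\big(M_h(a,o)u,\ M_h(a,o)u'\big)\le\rho\,\Phi(u,u').$$

The lemma does not require any row to be estimated accurately, which is why rarely visited states need no special treatment. Applying it $L$ times gives the following.

**Theorem 4.3** (Approximate belief). *Let $\underline{\mathcal P}$ be a $\kappa$-lower model of a $\gamma$-observable POMDP $\mathcal P$. For every $\pi\in\Pi$ and every $h$, the belief (4) satisfies*
$$\mathbb E^{\mathcal P}_\pi\|\boldsymbol b_h(\tau_h)-\boldsymbol b_h^{\rm apx}(z_h)\|_1\le2\sqrt S\,e^{-\gamma^2L/8}+2\kappa .$$

Combining Proposition 3.2 with Theorems 4.1 and 4.3 yields the main theorem.

**Theorem 4.4** (Main theorem). *Let $\mathcal P$ be $\gamma$-observable, let $\epsilon,\delta\in(0,1)$, and let*
$$L\ge8\gamma^{-2}\ln\big(6H^2\sqrt S/\epsilon\big).$$
*With probability at least $1-\delta$, Algorithm 2 returns $\widehat\pi\in\Pi^L$ with $v^{\mathcal P}(\widehat\pi)\ge\max_{\pi\in\Pi}v^{\mathcal P}(\pi)-\epsilon$. It uses at most*
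$$C'H^7S^3A(S+O)^2\epsilon^{-2}\ln(2HSAO/\delta)$$
*episodes, for an absolute constant $C'$, and runs in time $\mathrm{poly}(S,H,1/\epsilon,\log(1/\delta),O^L,A^L)$.*

Since $\gamma\le1$, this covers the range $L\ge\widetilde\Omega(\gamma^{-4}\log(SH/\epsilon))$ of [1].

## 5 Concluding Remarks

A single model, estimated from below, guides exploration, makes the critic optimistic, and inherits filter stability from the true POMDP. We have not optimized the polynomial in the sample complexity. In particular, we do not recover the explicit exponents stated for the belief subroutine of [1].

The separate guarantee of [1] for expert distillation follows from a standard counting argument, which we record in Appendix D. We have not treated their multi-agent results. It would be interesting to know whether the area argument extends to beliefs conditioned on common information.

## References

[1] Y. Cai, X. Liu, A. Oikonomou, K. Zhang. Provable partially observable reinforcement learning with privileged information. NeurIPS, 2024. arXiv:2412.00985.

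[2] L. Pinto, M. Andrychowicz, P. Welinder, W. Zaremba, P. Abbeel. Asymmetric actor critic for image-based robot learning. RSS, 2018.

[3] N. Golowich, A. Moitra, D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[4] O. Dobson, V. Jog, C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

[5] R. Atar, O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. SIAM Journal on Control and Optimization, 1997.

[6] T. Benoist, M. Fraas, Y. Pautrat, C. Pellegrini. Invariant measure for quantum trajectories. Probability Theory and Related Fields, 2019.

[7] M. Bompais, N. H. Amini, J. P. Garrahan, M. Guţă. The rate of purification of quantum trajectories. arXiv:2601.14023, 2026.

[8] J. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. ICML, 2023.

[9] S. Cayci, N. He, R. Srikant. Finite-time analysis of natural actor-critic for POMDPs. arXiv:2202.09753, 2022.

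[10] G. Lambrechts, D. Ernst, A. Mahajan. A theoretical justification for asymmetric actor-critic algorithms. arXiv:2501.19116, 2025.

[11] E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.

[12] L. Shani, Y. Efroni, A. Rosenberg, S. Mannor. Optimistic policy optimization with bandit feedback. ICML, 2020.

[13] R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.

[14] C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.

[15] G. Li, Y. Yan, Y. Chen, J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278, 2023.

[16] E. Even-Dar, S. Kakade, Y. Mansour. The value of observation for monitoring dynamic systems. IJCAI, 2007.

[17] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

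# Supplementary Materials

## A Collection of Algorithms

**Algorithm 1** (Learning a lower model, with inputs $\kappa,\delta$). Set
$$\xi=\frac{\kappa}{2HS(S+O)},\qquad N=\Big\lceil\xi^{-2}\ln\frac{4HSA(S+O)}{\delta}\Big\rceil .$$
Go through the rows in the order $\mu_1,\mathbb O_1,\mathbb T_1,\mathbb O_2,\dots,\mathbb O_H$. For each row $K$, do the following.

1. If $K$ belongs to step $h$ and state $s$, compute by dynamic programming a state-based policy that maximizes the probability of reaching $s_h=s$ alive in the part of $\underline{\mathcal P}$ already built. If $K=\mathbb T_h(\cdot\mid s,a)$, let this policy play $a$ at step $h$. If $K=\mu_1$, take any policy.
2. Run the policy in $\mathcal P$ for $N$ new episodes. Let $f(y)$ be the fraction of them that use $K$ and have outcome $y$ there, and let $|f|=\sum_yf(y)$.
3. Set $\displaystyle\underline K(y)=\frac{\max\{f(y)-\xi,\,0\}}{|f|+\xi}$.

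**Algorithm 2** (Belief-weighted optimistic asymmetric actor-critic, with inputs $\epsilon,\delta,L$). Set $\kappa=\epsilon/(9H^2)$, $T=\lceil5H^4\epsilon^{-2}\ln A\rceil$ and $\eta=H^{-1}\sqrt{8\ln A/T}$.

1. Run Algorithm 1 and compute the beliefs (4).
2. Compute $\pi^1,\dots,\pi^T$ using the critic (2) and the update (3).
3. Return an iterate $\widehat\pi$ with the largest $\widetilde v$.

## B Missing Details in Section 3

**Proof of Proposition 3.2.** Fix a row $K$ and condition on the data collected for earlier rows. Let $p$ be the probability that its exploration policy uses $K$ in $\mathcal P$. Then $f(y)$ and $|f|$ are frequencies of events with probabilities $pK(y)$ and $p$.

There are at most $2HSA$ rows, and each has at most $\max\{S,O\}+1\le S+O$ such frequencies. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ they are all within $\xi$ of their probabilities. Assume that this happens.

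Then $f(y)-\xi\le pK(y)\le(|f|+\xi)K(y)$, so $\underline K\le K$. Moreover,
$$
p\,(1-|\underline K|)\le(|f|+\xi)(1-|\underline K|)\le|f|+\xi-\sum_y\big(f(y)-\xi\big)\le(S+O)\xi .\tag{6}
$$

Suppose that $K$ belongs to step $h$ and state $s$. Reaching $s_h=s$ alive is an objective in an MDP whose sub-stochastic transitions are $|\underline{\mathbb O}_k(\cdot\mid x)|\,\underline{\mathbb T}_k(x'\mid x,a)$ for $k<h$. By backward induction, the exploration policy is optimal for this objective among all history-dependent policies. By domination, its probability of success is at most $p$. Hence every $\pi\in\Pi$ reaches $s_h=s$ alive with probability at most $p$.

By (6), the probability that $\pi$ is killed by the emission at $(h,s)$ is therefore at most $(S+O)\xi$. The same bound holds for the transition out of $(h,s)$, by applying (6) to the action with the largest missing mass. It also holds for the initial draw, where $p=1$. There are at most $2HS$ such events, so the total probability of being killed is at most $2HS(S+O)\xi=\kappa$.

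The algorithm uses at most $2HSA\cdot N$ episodes and solves at most $2HSA$ tabular dynamic programs. $\square$

## C Missing Details in Section 4

**Proof of Theorem 4.1.** The critic is an expected sum of rewards in $[0,1]$, so $0\le\widetilde Q_h^\pi,\widetilde V^\pi_h\le H-h+1$. The brackets in (2) are thus nonnegative, and replacing the lower rows by the true rows can only decrease the right sides. With $\widetilde V^\pi_{H+1}=0$, this gives
$$
\widetilde Q_h^\pi(z,s,a)\ge r_h(s,a)+\mathbb E^{\mathcal P}\big[\widetilde V^\pi_{h+1}(z',s')\mid z,s,a\big],\qquad
\widetilde v(\pi)\ge\mathbb E^{\mathcal P}\,\widetilde V_1^\pi(z_1,s_1).\tag{7}
$$
By domination, episodes that are never killed contribute at most $v^{\mathcal P}(\pi)$ to $\widetilde v(\pi)$. Killed episodes contribute at most $H\kappa$. Hence
$$\widetilde v(\pi)\le v^{\mathcal P}(\pi)+H\kappa.\tag{8}$$

Apply (7) with $\pi=\pi^t$ along a trajectory of $\pi^\star$, and sum over $h$:
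$$
v^{\mathcal P}(\pi^\star)-\widetilde v(\pi^t)\le\sum_{h=1}^H\mathbb E^{\mathcal P}_{\pi^\star}\Big[\widetilde Q_h^{\pi^t}(z_h,s_h,a_h)-\widetilde V_h^{\pi^t}(z_h,s_h)\Big].
$$
Since $\pi^\star\in\Pi$, the law of $s_h$ given $(\tau_h,a_h)$ is $\boldsymbol b_h(\tau_h)$. The integrand has absolute value at most $H$, so replacing this law by $\boldsymbol b_h^{\rm apx}(z_h)$ changes each term by at most $H\epsilon_{\rm belief}$. Therefore
$$
v^{\mathcal P}(\pi^\star)-\widetilde v(\pi^t)\le H^2\epsilon_{\rm belief}+\sum_{h=1}^H\mathbb E^{\mathcal P}_{\pi^\star}\Big[G_h^t(z_h,a_h)-\big\langle\pi_h^t(\cdot\mid z_h),G_h^t(z_h,\cdot)\big\rangle\Big].
$$
The law of $(z_h,a_h)$ here does not depend on $t$. Average over $t$ and apply (1) for each fixed $(h,z_h,a_h)$ to get
$$
\widetilde v(\widehat\pi)\ge\frac1T\sum_{t=1}^T\widetilde v(\pi^t)\ge v^{\mathcal P}(\pi^\star)-H^2\epsilon_{\rm belief}-H^2\sqrt{\frac{\ln A}{2T}} .
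$$
Both claims now follow from (8). $\square$

**Proof of Lemma 4.2.** Write $M_h(a,o)=D_oB$, where $B(s',s)=\underline{\mathbb T}_h(s'\mid s,a)$ and $D_o$ is the diagonal matrix with entries $\underline{\mathbb O}_{h+1}(o\mid s)$. It suffices to prove, for all nonnegative $u,u'$, that
$$\Phi(Bu,Bu')\le\Phi(u,u')\qquad\text{and}\qquad\sum_o\Phi(D_ou,D_ou')\le\rho\,\Phi(u,u').$$

*Transitions.* Suppose first that the columns of $B$ sum to one. Then $B$ preserves $|u|$ and $|u'|$, and Cauchy–Schwarz gives $\sqrt{(Bu)(Bu')}\ge B\sqrt{uu'}$ entrywise. Summing the entries yields $\langle\sqrt{Bu},\sqrt{Bu'}\rangle\ge\langle\sqrt u,\sqrt{u'}\rangle$, so the area does not increase. In general, append a row to $B$ that makes its columns sum to one. Deleting the extra coordinate afterwards is an orthogonal projection, which does not increase area either.

*Observations.* If $\sqrt u$ and $\sqrt{u'}$ are linearly dependent, all the areas are zero. Otherwise let $x,y$ be an orthonormal basis of the plane they span. Then $x^2$ and $y^2$ are distributions on $\mathcal S$. We may choose the basis so that
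$$\|x^2-y^2\|_1\ge1 .$$
Indeed, passing to the basis $(x\pm y)/\sqrt2$ replaces $x^2-y^2$ by $2xy$. In every coordinate,
$$|x_s^2-y_s^2|+|2x_sy_s|\ge\sqrt{(x_s^2-y_s^2)^2+4x_s^2y_s^2}=x_s^2+y_s^2.$$
The right side sums to $2$, so one of the two bases works.

Let $p=\mathbb O_{h+1}^\top x^2$ and $q=\mathbb O_{h+1}^\top y^2$, using the *true* emission matrix. Assumption 2.1 gives $\|p-q\|_1\ge\gamma$. By (5), we have $\Phi(p,q)\ge\gamma/2$, which says that $\sum_o\sqrt{p(o)q(o)}\le\rho$.

The linear map $D_o^{1/2}$ sends $\sqrt u,\sqrt{u'}$ to $\sqrt{D_ou},\sqrt{D_ou'}$. It multiplies all areas in our plane by the same factor, namely the area spanned by $D_o^{1/2}x$ and $D_o^{1/2}y$. Since $\underline{\mathbb O}_{h+1}\le\mathbb O_{h+1}$, this factor is at most
$$\|D_o^{1/2}x\|_2\,\|D_o^{1/2}y\|_2\le\sqrt{p(o)q(o)} .$$
Summing over $o$ finishes the proof. $\square$

**Proof of Theorem 4.3.** For a history $\tau$ at step $k$, let $u_\tau(s)$ be the probability, under $\pi$ in $\underline{\mathcal P}$, of producing $\tau_k=\tau$ and $s_k=s$ without having been killed. Then
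$$u_{(\tau,a,o)}=\pi_k(a\mid\tau)\,M_k(a,o)\,u_\tau.\tag{9}$$
For a history $\tau$ at step $h$, let $\beta_\tau$ be the belief (4) computed from its memory. We first show that, summing over histories at step $h$,
$$\sum_\tau\big\|u_\tau-|u_\tau|\beta_\tau\big\|_1\le2\sqrt S\rho^L.\tag{10}$$

If $h\le L$, then $u_\tau$ is a multiple of $\beta_\tau$, and the sum is zero.

If $h>L$, put $u'_\tau=|u_\tau|\mathbf 1$ for histories at step $h-L$, and extend $u'$ to later histories by the recursion (9). Then $u_\tau\le u'_\tau$ throughout. At step $h$, the vector $u'_\tau$ is a multiple of $\beta_\tau$ by (4).

At step $h-L$ we have $\sum_\tau\Phi(u_\tau,u'_\tau)\le\sum_\tau\sqrt S\,|u_\tau|\le\sqrt S$. By Lemma 4.2, the homogeneity of $\Phi$, and $\sum_a\pi_k(a\mid\tau)=1$, each step multiplies this sum by at most $\rho$. So at step $h$ it is at most $\sqrt S\rho^L$. Whenever $u_\tau\ne0$, inequality (5) gives
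$$
\big\|u_\tau-|u_\tau|\beta_\tau\big\|_1
=|u_\tau|\,\Big\|\frac{u_\tau}{|u_\tau|}-\frac{u'_\tau}{|u'_\tau|}\Big\|_1
\le2\sqrt{\frac{|u_\tau|}{|u'_\tau|}}\;\Phi(u_\tau,u'_\tau)\le2\Phi(u_\tau,u'_\tau).
$$
This proves (10).

Now let $w_\tau(s)$ be the probability of $\tau_h=\tau$ and $s_h=s$ under $\pi$ in $\mathcal P$, so that $w_\tau=|w_\tau|\,\boldsymbol b_h(\tau)$. By domination, the vectors $w_\tau-u_\tau$ are nonnegative. Their total mass is the probability of having been killed so far, which is at most $\kappa$. Hence
$$
\begin{aligned}
\mathbb E_\pi^{\mathcal P}\|\boldsymbol b_h(\tau_h)-\boldsymbol b_h^{\rm apx}(z_h)\|_1
&=\sum_\tau\big\|w_\tau-|w_\tau|\beta_\tau\big\|_1\\
&\le\sum_\tau\big\|u_\tau-|u_\tau|\beta_\tau\big\|_1+2\sum_\tau|w_\tau-u_\tau|\\
&\le2\sqrt S\rho^L+2\kappa .
\end{aligned}
$$
The theorem follows because $\rho\le e^{-\gamma^2/8}$. $\square$

**Proof of Theorem 4.4.** By Proposition 3.2, with probability at least $1-\delta$ we obtain a $\kappa$-lower model with $\kappa=\epsilon/(9H^2)$. This takes the stated number of episodes, and no other episodes are used.

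Apply Theorems 4.1 and 4.3 with an optimal $\pi^\star\in\Pi$. The choices of $T$, $L$ and $\kappa$ give
$$
v^{\mathcal P}(\pi^\star)-v^{\mathcal P}(\widehat\pi)\le H^2\sqrt{\frac{\ln A}{2T}}+2H^2\sqrt S\,e^{-\gamma^2L/8}+3H^2\kappa\le\frac\epsilon3+\frac\epsilon3+\frac\epsilon3 .
$$

There are at most $H(OA)^L$ pairs $(h,z)$. For each pair, the belief (4) takes at most $H$ matrix–vector products, and each of the $T$ iterations takes on the order of $S^2AO$ operations. Adding the running time of Algorithm 1 gives the stated bound. $\square$

## D Expert Policy Distillation

This appendix is independent of the main theorem. Under the *deterministic filter condition* of [1], the state $s_h$ is almost surely a fixed unknown function of the *key* $(h,s_{h-1},a_{h-1},o_h)$, where $s_0,a_0$ are dummies. Following [1], run a state-based expert $\pi^E$ and record the state that accompanies each key seen. The student decodes states recursively from this table, using an arbitrary state for a missing key, and plays $\pi^E$ on the decoded state.

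**Proposition D.1.** *Assume the deterministic filter condition, and let $n=HSAO$. After $\lceil(nH/\epsilon)\ln(n/\delta)\rceil$ episodes, with probability at least $1-\delta$, the student has value at least $v^{\mathcal P}(\pi^E)-\epsilon$.*

**Proof.** There are at most $n$ keys. A key that the expert meets with probability at least $\epsilon/(nH)$ is absent from the table with probability at most $\delta/n$. So with probability at least $1-\delta$ all such keys are recorded. In that case, a new expert episode meets a missing key with probability at most $\epsilon/H$. Couple the student and the expert so that they agree until the first missing key. Total rewards lie in $[0,H]$, so their values differ by at most $\epsilon$. $\square$
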